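# Spurious Factors from Partial Cuts in Semi-Modular Copula Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-modular inference for copula models replaces the choice of which of $d$ marginals to cut by an influence parameter in $[0,1]^d$. We show that the interior of this cube can behave far worse than every vertex. We study a Gaussian copula fitted with Gaussian marginals, whose parameters lie in a compact set. The true marginals come from a fixed finite list and have finite fourth moments. For independent variables, all $2^d$ hard cuts are consistent. Suppose instead that a fixed fraction of the marginals are misspecified and have influence parameters bounded away from zero and at most $0.98$. For large $d$, and independent or weakly dependent variables, the posterior then reports a common factor with an eigenvalue of order $d$ as the sample size grows. For independent variables with a common influence parameter and a common symmetric, nearly Gaussian marginal, we find the sharp dimension threshold for this failure. Above it the limit loss has at least $2^{d-1}$ minimizers. In sufficiently high dimensions the posterior has no deterministic limit, and sampling from it is NP-hard in the worst case. Every smooth pointwise interpolation that differs from a hard cut at the best-fitting marginals also misses independence for some marginal. Standardizing the interpolated scores removes the spurious factor from the limit loss.

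## 1 Introduction

A copula model separates the dependence between $d$ variables from their marginal distributions. The likelihood ties the two together again, so that a poor marginal model can distort inference about dependence. Modular Bayesian methods address such problems by cutting the feedback from a suspect part of a model (Plummer, 2015). Smith et al. (2025) cut feedback from the marginals by basing inference for the copula on ranks.

Semi-modular inference (SMI; Carmona and Nicholls, 2020) allows partial cuts, which can trade bias against variance (Frazier and Nott, 2025). Kock et al. (2026) give each marginal an influence parameter $\gamma_j\in[0,1]$, which averages its parametric distribution function with the rescaled ranks. They propose the resulting semi-modular posterior (SMP) as a continuous relaxation of the $2^d$ "hard" cuts $\gamma\in\{0,1\}^d$. Their Theorem 1 gives concentration at a $\gamma$-dependent point, assuming among other conditions that a limit loss has a unique, well-separated minimizer. It does not say how far this point can be from the truth, or when it is unique.

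We determine how far that guarantee can be improved for a Gaussian copula with Gaussian marginals. A one-factor version of this model is the high-dimensional example of Kock et al. (2026). When the true dependence is weak, every hard cut reports weak dependence. We prove that partially cutting a fixed fraction of misspecified marginals, with influence parameters bounded away from zero and at most $0.98$, instead gives an error of order $d$ in operator norm for large $d$. This is the largest order possible for a correlation matrix.

For independent variables with a common $\gamma_j$ and a common symmetric marginal at small distance $\varepsilon$ from the Gaussian, the failure starts when $d\varepsilon^4$ reaches an explicit multiple of $\log d$. The spurious factor then has arbitrary signs. We deduce that the uniqueness assumption cannot be dropped from the concentration theorem, and that sampling from a single SMP is NP-hard. We also show that changing the smooth pointwise formula used to interpolate does not restore the correct limit under independence.

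Two known phenomena are closest to ours. Hora (2004) and Gneiting and Ranjan (2013) show that linear pooling of distribution functions destroys calibration and makes probability integral transforms too concentrated. Lemma 1 is a normal-score version of their observation. Separately, the Gaussian likelihood is not concave in the covariance matrix (Zwiernik et al., 2017). For $3\times3$ correlation matrices and sample covariance $sI$, Améndola and Zwiernik (2021) find four maximizers when $s<1/2$, and only the identity when $s>0.515$. Our analysis treats arbitrary dimension and jointly estimated marginals. It shows that an arbitrarily small loss of variance suffices when $d$ is large, and that partial cuts create such a loss.

Section 2 gives the setting and Section 3 derives the limit loss. Section 4 states and interprets the main results, and Section 5 concludes. The longer proofs are in the Appendix.

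## 2 Background

### 2.1 Gaussian copula models

The data $\mathcal D=\{Y_{ij}\}$ are $n$ independent copies of $Y=(Y_1,\dots,Y_d)^\top$, where $d\ge2$,
$$Y_j=T_j(Z_j),\qquad Z\sim N(0,\Omega^*),$$
and $\Omega^*$ belongs to the set $\mathcal R_d$ of positive definite correlation matrices. The maps $T_j$ are strictly increasing and come from a fixed finite list, with $\mathbb EY_j=0$, $\mathbb EY_j^2=1$ and $\mathbb EY_j^4<\infty$.

The fitted model has Gaussian copula density $c_\Omega$, $\Omega\in\mathcal R_d$, and marginal distribution functions $\Phi(a_jy+b_j)$. Here $\Phi$ and $\phi$ are the standard normal distribution function and density. The copula is correctly specified, and marginal $j$ is *misspecified* if $Y_j$ is not Gaussian. Write $\eta_j=(a_j,b_j)$ and
$$k(a,b)=a^2+b^2-1-2\log a\ge0 .$$
The best Gaussian marginal is $\eta^*=(1,0)$, the only zero of $k$. Each $\eta_j$ ranges over a fixed compact convex set $\mathcal E\subset(0,\infty)\times\mathbb R$ that contains $\{k\le8\}$.

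The prior is uniform on $\mathcal R_d\times\mathcal E^d$. For limits at fixed $d$, the proofs also apply to any prior with a positive continuous density. We write $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may change between occurrences. They may depend on $\mathcal E$, the list of marginals, a lower bound on $\lambda_{\min}(\Omega^*)$ and quantities declared fixed, but not on $n$ or $d$.

### 2.2 Semi-modular inference for copulas

Let $r_{ij}$ be the rank of $Y_{ij}$ in column $j$, and let $\mathcal C_i=\prod_j[\frac{r_{ij}-1}{n+1},\frac{r_{ij}}{n+1}]$. Put $W_{ij}=a_jY_{ij}+b_j$. The first stage of the SMP of Kock et al. (2026), denoted by $\Pi_\gamma(\cdot\mid\mathcal D)$, multiplies the prior by
$$
\prod_{i=1}^n\Big[(n+1)^d\int_{\mathcal C_i}c_\Omega\Big(\{\gamma_j\Phi(W_{ij})+(1-\gamma_j)u_j\}_{j\le d}\Big)\,du\ \prod_{j=1}^da_j\phi(W_{ij})\Big].\tag{1}
$$
This is their pseudo likelihood after an affine change of variables, up to a constant. Our $\eta$ is their auxiliary parameter $\widetilde\eta$. Their second stage redraws the marginal parameters and leaves the distribution of $\Omega$ unchanged, so it plays no role here. The conventional posterior has $\gamma=(1,\dots,1)$, and the fully cut posterior has $\gamma=0$.

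## 3 The limit loss of the semi-modular posterior

### 3.1 Interpolated scores

For scalar $\gamma$ define
$$H_\gamma(w,z)=\Phi^{-1}\{\gamma\Phi(w)+(1-\gamma)\Phi(z)\},$$
which lies between $w$ and $z$. In large samples the copula is fitted to the scores $X_j=H_{\gamma_j}(W_j,Z_j)$, where $W_j=a_jY_j+b_j$.

**Lemma 1.** *Let $0<\gamma<1$, $x=H_\gamma(w,z)$ and $J=\gamma w^2+(1-\gamma)z^2-x^2$.*

1. *Both partial derivatives of $H_\gamma$ lie in $(0,1)$, and $p=\partial_wH_\gamma$ satisfies $\partial_wp=p(xp-w)$.*
2. *$J\ge4|\gamma w+(1-\gamma)z-x|$, and $J>0$ if $w\ne z$.*

Let $m$, $\Sigma$ and $R$ be the mean, covariance matrix and correlation matrix of $X$. Put $v_j=\Sigma_{jj}$ and $V=\operatorname{diag}(v_j)$. All depend on $(\gamma,\eta)$. By continuity and compactness, $|m_j|\le C$ and $c\le v_j\le C$. Guo and Zhang (2022, Corollary 1) prove that for square-integrable, nonconstant, coordinatewise functions of a Gaussian vector,
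$$\lambda_{\min}(\Omega^*)I\preceq R\preceq\lambda_{\max}(\Omega^*)I.\tag{2}$$

Up to an additive constant, $-2/n$ times the logarithm of (1) has the limit
$$L(\Omega,\eta)=\log\det\Omega+\operatorname{tr}\{(\Omega^{-1}-I)(\Sigma+mm^\top)\}+\sum_jk(\eta_j).\tag{3}$$
Since $L(I,\eta)=\sum_jk(\eta_j)$, its minimum satisfies $L_{\min}\le0$. If $L_{\min}<0$, then no minimizer has $\Omega=I$.

**Lemma 2.** *The minimum is attained. For $n\ge d$ and $0<\tau\le1$, with probability at least $1-Cd^3/(\tau\sqrt n)$,*
$$\Pi_\gamma(L>L_{\min}+\tau\mid\mathcal D)\le\exp\{-n\tau/8+Cd^2\log(d/\tau)\}.$$
*For fixed $d$ and $\tau$, this inequality holds simultaneously for all $\gamma\in[0,1]^d$ with probability tending to one.*

Let $f(x)=\log x+1/x-1\ge0$, and let $x_1\ge\dots\ge x_d$ be the eigenvalues of $\Sigma^{-1/2}\Omega\Sigma^{-1/2}$. Set $K(\Sigma,\Omega)=\sum_rf(x_r)$, which vanishes only at $\Omega=\Sigma$. Rearranging (3) gives
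$$L=K(\Sigma,\Omega)+m^\top\Omega^{-1}m+\log\det R+\sum_j\ell_j(\eta_j),\qquad \ell_j=k-m_j^2-f(1/v_j).\tag{4}$$

### 3.2 Hard cuts

**Proposition 1.** *For $\gamma\in\{0,1\}^d$ the minimizer of $L$ is unique. It has $\eta_j=\eta^*$ for all $j$ and $\|\Omega-I\|\le\|\Omega^*-I\|$. In particular, every hard cut is consistent when $\Omega^*=I$.*

*Proof.* A cut marginal has $X_j=Z_j$ and $\ell_j=k$. An uncut marginal has $m_j=b_j$, $v_j=a_j^2$ and $\ell_j=0$. Thus $R$ does not depend on $\eta$, and the other terms of (4) are nonnegative. They vanish exactly when every $\eta_j=\eta^*$ and $\Omega=R$. Now apply (2) and Lemma 2. ∎

### 3.3 Partial cuts

Suppose the variables are independent with a common misspecified marginal, and all $\gamma_j$ equal some $\gamma\in(0,1)$. At $\eta^*$, Lemma 1 gives $s:=\mathbb EX_j^2=1-\mathbb EJ<1$. The matrix $\Omega=sI+(1-s)\mathbf 1\mathbf 1^\top$ satisfies $\Omega\succeq sI$, and its inverse has negative off-diagonal entries. Hence $\operatorname{tr}(\Omega^{-1}\mathbb EXX^\top)\le d$, and
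$$L_{\min}\le-d(s-1-\log s)+\log\{1+d(1-s)/s\}.\tag{5}$$
The right side is negative for large $d$. So for every such marginal and every $\gamma\in(0,1)$, the SMP is inconsistent in all sufficiently high dimensions.

## 4 Theoretical behavior of partial cuts

### 4.1 A spurious factor of maximal order

The first result gives the size of the error. It allows unequal influence parameters, different marginals and weak dependence.

**Theorem 1.** *Fix $\alpha\in(0,1/2)$. Let $\Gamma$ be the set of $\gamma\in[0,1]^d$ for which at least $\alpha d$ misspecified marginals have $\alpha\le\gamma_j\le0.98$. There are $c>0$ and $d_0$ such that, if $d\ge d_0$, $\|\Omega^*-I\|\le c$ and $\gamma\in\Gamma$, then every minimizer of $L$ has $\lambda_{\max}(\Omega)\ge2cd$. For each such $d$ and $\Omega^*$, as $n\to\infty$,*
$$\sup_{\gamma\in\Gamma}\Pi_\gamma\{\lambda_{\max}(\Omega)<cd\mid\mathcal D\}\to0\quad\text{in probability}.$$

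For the same data, every hard cut has limit $\lambda_{\max}(\Omega)\le1+c$. The theorem covers any data-dependent choice in $\Gamma$. If all marginals are misspecified, Hoeffding's inequality shows that the complement of $\Gamma$ in the cube has volume exponentially small in $d$.

### 4.2 The sharp threshold

Now let all $\gamma_j$ equal a fixed $\gamma\in(0,1)$, and let all $T_j$ equal
$$T_\varepsilon(z)=\frac{z+\varepsilon q(z)}{\sqrt{1+\varepsilon^2}}.$$
The function $q$ is fixed, odd and smooth, with bounded derivative, $\mathbb E\,Z_1q(Z_1)=0$ and $\mathbb E\,q(Z_1)^2=1$. An example is a multiple of $\sin z-e^{-1/2}z$. Put $Q=\mathbb E\{(1+Z_1^2)q(Z_1)^2\}$, and write $\ell$ for the common function $\ell_j$.

**Theorem 2.** *There are $\varepsilon_0>0$ and $d_0$, depending only on $q$, $\gamma$ and $\mathcal E$, such that the following hold for $0<\varepsilon\le\varepsilon_0$. The function $\ell$ has a unique minimizer $\eta_\varepsilon$. The numbers $g=-\ell(\eta_\varepsilon)$ and $\rho_\varepsilon=1-v(\eta_\varepsilon)$ satisfy*
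$$g=\frac{\gamma^2(1-\gamma)}{2(1+\gamma)}Q^2\varepsilon^4\{1+O(\varepsilon)\},\qquad \rho_\varepsilon=\frac{\gamma}{1+\gamma}Q\varepsilon^2\{1+O(\varepsilon)\}.$$
*Let $\Omega^*=I$ and $d\ge d_0$.*

1. *If $2dg<\log d-2$, the only minimizer of $L$ has $\Omega=I$ and every $\eta_j=\eta^*$.*
2. *If $2dg\ge\log d+2\log\log d$, every minimizer has*
$$\Omega=(1-\rho)I+\rho\,\sigma\sigma^\top,\qquad\rho>0,\quad\sigma\in\{-1,1\}^d,$$
*and all $2^{d-1}$ patterns $\sigma\sigma^\top$ occur. Moreover $\rho/\rho_\varepsilon\to1$ as $d\to\infty$, uniformly over such $\varepsilon$.*

As $\varepsilon\to0$, consistency is therefore lost at
$$d\varepsilon^4\sim\frac{1+\gamma}{\gamma^2(1-\gamma)Q^2}\,\log d .$$
All these minimizers are one-factor matrices. They remain the minimizers if $\Omega$ is restricted to the one-factor model in Supporting Information C of Kock et al. (2026).

### 4.3 Failure of concentration and hardness of computation

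Very small changes in $\Omega^*$ decide the signs of the spurious factor. Fix $q$, $\gamma$ and $\varepsilon\le\varepsilon_0$ as in Theorem 2. For a sign vector with $\sigma_1=1$, define the disjoint sets
$$\mathcal S_\sigma=\{\Omega:\ \sigma_j\Omega_{1j}\ge\rho_\varepsilon/2\text{ for all }j\}.$$

**Theorem 3.** *There is $d_1$ with the following property. Let $n\ge d\ge d_1$ and $\Omega^*=I+tA$, where $0<t\le d^{-9}$ and $A$ is symmetric with zero diagonal and entries in $\{0,\pm1\}$. With probability at least $1-Cd^4/(t\sqrt n)$, the SMP gives mass at least*
$$1-\exp\{-cnt/d+Cd^2\log(d/t)\}$$
*to the union of those $\mathcal S_\sigma$ for which $\sigma$ maximizes $\sigma^\top A\sigma$.*

**Corollary 1.**

1. *Let $\Omega^*=I$ and fix $d\ge d_1$. For each of the $2^{d-1}$ vectors $\sigma$,*
$$\liminf_{n\to\infty}\Pr\{\Pi_\gamma(\mathcal S_\sigma\mid\mathcal D)\ge0.99\}>0.$$
*Hence the SMP does not concentrate at any deterministic matrix.*
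2. *Fix a common influence parameter $\gamma\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm can, for every dataset, sample the signs of the first row of $\Omega$ within total variation distance $1/4$ of their law under the SMP.*

### 4.4 Other interpolation rules

One might try to avoid the problem by averaging on a different scale. Call $H:\mathbb R^2\to\mathbb R$ an *interpolation rule* if it is continuously differentiable and $H(w,z)$ always lies between $w$ and $z$. Define $L_H$ by (3) with $X_j=H(W_j,Z_j)$. Let $\mathcal T$ be the set of continuously differentiable $T$ with $T'>0$ for which $T(Z_1)$ has mean zero, variance one and finite fourth moment.

**Theorem 4.** *For every interpolation rule, one of the following holds.*

1. *$H(T(z),z)=z$ for all $T\in\mathcal T$ and all $z$.*
2. *$H(T(z),z)=T(z)$ for all $T\in\mathcal T$ and all $z$.*
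3. *There is $T\in\mathcal T$ such that, if $\Omega^*=I$ and every $T_j=T$, then for all large $d$,*
$$\inf_{\Omega,\eta}L_H(\Omega,\eta)<\min_\eta L_H(I,\eta).$$

Thus a rule that always recovers independence must agree with a hard cut at the best-fitting marginals. A repair is available if the whole column of scores may be used.

**Proposition 2.** *Replace $X_j$ by $(X_j-m_j)/\sqrt{v_j}$ in (3). For every $\gamma\in[0,1]^d$ and every $\Omega^*$, each minimizer of the new loss satisfies $\|\Omega-I\|\le\|\Omega^*-I\|$. At hard cuts the minimizer is unchanged.*

*Proof.* The new loss is $K(R,\Omega)+\log\det R+\sum_jk(\eta_j)$. For each $\eta$ it is minimized only at $\Omega=R$, and (2) applies. At a hard cut $R$ does not depend on $\eta$. ∎

### 4.5 Interpretation of results

A correlation matrix cannot fit scores of variance $s<1$ in every direction. It can fit them in $d-1$ directions by moving the excess trace into the remaining one. The gain in (5) is linear in $d$, while the cost is logarithmic. The factor therefore acts as a substitute for a missing scale parameter, and under symmetry its signs are arbitrary. Hard cuts have no need for it, because rank scores have unit variance in the limit and uncut scores have a freely fitted scale.

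These results do not contradict Theorem 1 of Kock et al. (2026). They show that its limit point can be as far from the truth as possible, in order of magnitude, when every hard cut is consistent. They also show that its identification assumption, and with it the conclusion, can fail in an identifiable model with a correctly specified copula. Our results concern the exact SMP and weak true dependence. They do not describe the strongly dependent examples of that paper, its variational approximation, or which $\gamma$ a given utility will select.

## 5 Conclusion

For Gaussian copulas with Gaussian marginals, good behavior at all $2^d$ hard cuts gives no protection between them. With weak dependence and enough misspecified marginals, partial cuts create a dominant factor. In the symmetric example we have located the transition sharply, and shown that it leads to failure of concentration and to computational hardness. No smooth pointwise interpolation, other than one that acts as a hard cut, always recovers independence.

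Proposition 2 concerns only the limit loss. A natural next step is to construct a finite-sample SMP from standardized scores and study its trade-off between bias and variance.

# Appendix

## A Proofs for the limit loss

### A.1 Proof of Lemma 1

The partial derivatives are $\gamma\phi(w)/\phi(x)$ and $(1-\gamma)\phi(z)/\phi(x)$. Their sum is at most one because $\phi\circ\Phi^{-1}$ is concave. Differentiating the first gives $\partial_wp=p(xp-w)$.

As functions of $u=\Phi(x)$, the quantities $x^2$ and $x^2\pm4x$ have second derivatives $2(1+x^2)/\phi(x)^2>0$ and $2(1\pm x)^2/\phi(x)^2\ge0$. Jensen's inequality gives part 2. ∎

### A.2 Proof of Lemma 2

By (2), $\Sigma\succeq cI$. Hence $L\ge\log\det\Omega+c\operatorname{tr}\Omega^{-1}-Cd\ge\frac c2\operatorname{tr}\Omega^{-1}-Cd$. Since $L_{\min}\le0$,
$$d\le\operatorname{tr}\Omega^{-1}\le C(L-L_{\min}+d).\tag{6}$$
Sublevel sets are therefore compact, and the minimum is attained.

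Let $L_n$ be $-2/n$ times the logarithm of (1), minus $d(1+\log2\pi)$. Put
$$e_n=\sup_{\Omega,\eta}|L_n-L|/\operatorname{tr}\Omega^{-1}.$$
Steps 1–3 show that $\mathbb Ee_n\le Cd^2/\sqrt n$, and that $\sup_\gamma e_n\to0$ in probability for fixed $d$. Every entry of $\Omega^{-1}-I$ is at most $\operatorname{tr}\Omega^{-1}$ in absolute value, so the quadratic form in $\log c_\Omega$ can be handled entry by entry.

**Step 1.** First replace each cell average in (1) by the value at $u_j=\Phi(Z_{ij})$. The error relative to $L$ then consists of centered empirical means of $X_jX_l$ and $W_j^2$. By Lemma 1, these functions are Lipschitz in at most four bounded parameters. Their envelopes and Lipschitz constants are square integrable because $\mathbb EY_j^4<\infty$. For such a class the expected uniform error is at most $C/\sqrt n$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35).

The functions are also continuous in $(\gamma,\eta)$ over a compact set and have an integrable envelope. The convergence is therefore uniform in $\gamma$ (ibid., Example 19.8). The bounds in the next two steps do not depend on $\gamma$.

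**Step 2.** Trim the rank interval $[0,1/(n+1)]$ to its upper half. Let $\Delta_{ij}$ be the supremum of $|\Phi^{-1}(u)-Z_{ij}|$ over the possibly trimmed interval of $r_{ij}$.

Given $r_{ij}=r$, the logit of $\Phi(Z_{ij})$ is distributed as $\log G_r-\log G'_{n+1-r}$, for independent standard gamma variables with the indicated shapes. We have $\mathbb E(\log G_r-\log r)^2\le C/r$. On the trimmed interval, the logit of $u$ is within $C/\min(r,n+1-r)$ of $\log\{r/(n+1-r)\}$. Since $\Phi^{-1}(u)$ is a Lipschitz function of the logit,
$$\mathbb E(\Delta_{ij}^2\mid r_{ij}=r)\le C/\min(r,n+1-r).$$
Averaging over $r$ gives $\mathbb E\Delta_{ij}^{3/2}\le Cn^{-3/4}$ and $\mathbb E\Delta_{ij}^2\le Cn^{-1}\log n$.

On the trimmed cell each score differs from $X_{ij}$ by at most $\Delta_{ij}$, by Lemma 1. Also $|X_{ij}|\le C(1+|Y_{ij}|+|Z_{ij}|)$, which has a finite third moment. By Hölder's inequality, the supremum of the change in a product of two scores has expectation at most $C/\sqrt n$. The logarithm of a cell average lies between the extremes of the log integrand. So this step contributes at most $Cd^2/\sqrt n$ to $\mathbb Ee_n$.

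**Step 3.** At most $d$ rows have a trimmed cell. For these rows, the full cell average is at least $2^{-d}$ times the trimmed one. For an upper bound, use $\Omega\preceq dI$, $H_\gamma(w,z)^2\le w^2+z^2$ and $\int e^{(1-1/d)z^2/2}\phi(z)\,dz=\sqrt d$. The full average is then at most
$$(\det\Omega)^{-1/2}e^{|W_i|^2/2}\{(n+1)\sqrt d\}^d .$$
Each such row thus adds at most $C(d\log n+|Y_i|^2+|Z_i|^2)$ to $ne_n$. The fourth moments give $\mathbb E\max_i(|Y_i|^2+|Z_i|^2)\le Cd\sqrt n$. This proves both claims about $e_n$.

**Step 4.** Write $N=L-L_{\min}$. On the event $e_n\le c\tau/d$, (6) gives $|L_n-L|\le(N+\tau)/8$. Then $L_n-L_{\min}\ge3\tau/4$ where $N>\tau$, and $L_n-L_{\min}\le\tau/2$ where $N\le\tau/4$. The posterior mass of $\{N>\tau\}$ is therefore at most $e^{-n\tau/8}$ divided by the prior mass of $\{N\le\tau/4\}$.

Shrink the convex parameter space toward a minimizer by a factor $s\le1/2$. On the resulting set $\operatorname{tr}\Omega^{-1}\le Cd$, so $L$ has a Lipschitz constant polynomial in $d$. Taking $s=\tau/d^C$ places this set inside $\{N\le\tau/4\}$. Its prior mass is at least $s^{2d^2}$. Markov's inequality for $e_n$ completes the proof. ∎

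## B Proofs of the main results

We use the following fact twice.

**Lemma 3.** *If $\sum_{x_r>1}f(x_r)\le C\log d$ and $\sum_r(x_r-1)_+\ge cd$, then $x_1\ge c'd$ for large $d$, where $c'>0$ depends only on $c$ and $C$.*

*Proof.* On $[1,2]$ we have $f(x)\ge(x-1)^2/8$. So the $x_r\le2$ contribute $O(\sqrt{d\log d})$ to the second sum. Only $O(\log d)$ values lie in $(2,\sqrt d]$, and they contribute $O(\sqrt d\log d)$. Only $O(1)$ values exceed $\sqrt d$, and they must supply the rest. ∎

Below, $L^\circ$ denotes (3) with $\Sigma$ replaced by $V$. It is the loss for independent variables with the same marginals.

### B.1 Proof of Theorem 1

We show that refitting a marginal cannot restore unit variance, transfer this to the joint minimizer, and then locate the missing variance. Put $\tilde v_j=\min(v_j,1)$ and
$$\tilde\ell_j=k-m_j^2-f(1/\tilde v_j).$$

**Step 1.** Consider one misspecified marginal with $0<\gamma\le0.98$, and drop its index. We claim that every minimizer of $\tilde\ell$ has $v<1$.

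Suppose a minimizer $(a,b)$ has $v\ge1$. Since $\tilde\ell\le k-m^2$ everywhere, with equality at this point, it also minimizes $k-m^2$. Comparison with $\eta^*$ gives $k\le m^2$ there.

Because $W$ increases with $Z$, the variable $\Phi(X)$ has density at most $1/(1-\gamma)\le50$. Thus $e^{m^2}\le\mathbb Ee^{mX}\le50e^{m^2/2}$, and $k\le m^2\le2\log50<8$. The point is interior to $\mathcal E$, so
$$b=m\bar p,\qquad a-1/a=m\,\mathbb E(pY),\qquad\text{where }\bar p=\mathbb Ep.$$
As $0<p<1$, we have $|\mathbb E(pY)|\le s:=\sqrt{\bar p(1-\bar p)}$. It follows that $a\le1+|m|s$, and
$$a^2+b^2-1\le a|m|s+m^2\bar p^2\le|m|s+m^2\bar p .$$
By the definition of $J$,
$$v-1=\gamma(a^2+b^2-1)-m^2-\mathbb EJ\le\gamma|m|s-\mathbb EJ.$$
Lemma 1 gives $\mathbb EJ>0$, since $Y$ is not Gaussian, and $\mathbb EJ\ge4|m-\gamma b|=4|m|(1-\gamma\bar p)$. Finally $s^2+(\bar p-\frac12)^2=\frac14$, so
$$\gamma(s+4\bar p)\le0.98\,(2+\sqrt{17}/2)<4 .$$
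Hence $v<1$ whether or not $m=0$, a contradiction.

By compactness, there is $c_1>0$ such that for every misspecified marginal with $\gamma_j\in[\alpha,0.98]$,
$$\tilde\ell_j(\eta_j)\le\min\tilde\ell_j+c_1\quad\Longrightarrow\quad v_j\le1-c_1.\tag{7}$$

**Step 2.** Let $\tilde V=\operatorname{diag}(\tilde v_j)$. A correlation matrix has $(\Omega^{-1})_{jj}\ge1$. Replacing $V$ by $\tilde V$ in $L^\circ$ therefore cannot increase it, and
$$L^\circ\ge K(\tilde V,\Omega)+m^\top\Omega^{-1}m+\sum_j\tilde\ell_j(\eta_j)\ge\sum_j\tilde\ell_j(\eta_j).$$

For a matching upper bound, let each $\eta_j$ minimize $\tilde\ell_j$, and take
$$\Omega'=(1-d^{-1/2})\tilde V+c_2d^{-1/2}mm^\top+\xi\xi^\top .$$
Here $c_2>0$ is a constant with $c_2m_j^2\le\tilde v_j$, so that $\xi$ can be chosen to make the diagonal one. Then
$$\log\det\Omega'\le\log\det\tilde V+C\log d,\qquad m^\top\Omega'^{-1}m\le\sqrt d/c_2,$$
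$$\operatorname{tr}\{(\Omega'^{-1}-I)V\}\le\sum_j(1-\tilde v_j)+C\sqrt d .$$
So $L^\circ(\Omega',\eta)\le\sum_j\min\tilde\ell_j+C\sqrt d$.

Put $\theta=\|\Omega^*-I\|\le1/2$. By (2), $|L-L^\circ|\le C\theta\operatorname{tr}\Omega^{-1}$. This is at most $C\theta d$ at $\Omega'$ and, by (6), at any minimizer of $L$. Every minimizer therefore satisfies
$$\sum_j\{\tilde\ell_j(\eta_j)-\min\tilde\ell_j\}\le C(\theta d+\sqrt d).$$
For small $\theta$ and large $d$, (7) gives at least $\alpha d/2$ indices with $v_j\le1-c_1$.

**Step 3.** At a minimizer, split each eigenvalue of $\Sigma^{-1/2}\Omega\Sigma^{-1/2}$ as $x_r=\min(x_r,1)+(x_r-1)_+$. This writes $\Omega=B+P$, with $B\preceq\Sigma$ and $P\succeq0$. We have $cI\preceq\Sigma\preceq CI$, and (6) gives $\lambda_{\min}(B)\ge c/d$. Since $P_{jj}\ge1-v_j$, Step 2 gives
$$\sum_r(x_r-1)_+\ge c\operatorname{tr}P\ge cd.$$

Let $h=\Omega^{-1}m$ and $P_1=Phh^\top P/(h^\top Ph)$, with $P_1=0$ if $Ph=0$. Then $P_1\preceq P$ and $(B+P_1)h=m$. Define the correlation matrix
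$$\Omega''=B+P_1+\xi\xi^\top,\qquad\xi_j^2=(P-P_1)_{jj}.$$
It satisfies $m^\top\Omega''^{-1}m\le m^\top(B+P_1)^{-1}m=m^\top\Omega^{-1}m$. Also $\Omega''-B$ is positive semidefinite, with rank at most two and trace at most $d$. Hence $K(\Sigma,\Omega'')\le K(\Sigma,B)+C\log d$. Minimality and (4) now give
$$\sum_{x_r>1}f(x_r)=K(\Sigma,\Omega)-K(\Sigma,B)\le C\log d.$$
By Lemma 3, $\lambda_{\max}(\Omega)\ge\lambda_{\min}(\Sigma)x_1\ge2cd$ for a suitable $c$.

**Step 4.** Fix $d$. The set $\Gamma$ is compact, $L$ is jointly continuous in $(\gamma,\Omega,\eta)$, and (6) is uniform in $\gamma$. So there is $\tau>0$ such that $L\le L_{\min}+\tau$ implies $\lambda_{\max}(\Omega)\ge cd$ for all $\gamma\in\Gamma$. Apply Lemma 2. ∎

### B.2 Proof of Theorem 2

Constants in this proof do not depend on $\varepsilon$.

**Step 1: one marginal.** By Lemma 1, all $w$-derivatives of $H_\gamma$ grow at most polynomially. Hence $m$, $v$ and $\ell$ are smooth in $(\varepsilon,a,b)$. By symmetry, $m$ is odd in $b$, while $v$ and $\ell$ are even.

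At $\varepsilon=0$, let $\phi_\eta(z)=a\phi(az+b)$. The bijection $z\mapsto H_\gamma(az+b,z)$ carries the density $\gamma\phi_\eta+(1-\gamma)\phi$ to $\phi$, and carries $\phi$ to the law of $X$. The Gaussian maximizes entropy at given variance, and Kullback–Leibler divergence is convex and invariant under bijections. Therefore
$$m^2+f(1/v)\le2\,\mathrm{KL}(X\,\|\,\phi)=2\,\mathrm{KL}\{\phi\,\|\,\gamma\phi_\eta+(1-\gamma)\phi\}\le\gamma k(\eta).$$
Thus $\ell\ge(1-\gamma)k$ at $\varepsilon=0$. In particular $\eta^*$ is its unique minimizer and has positive definite Hessian.

Put $\zeta(\eta)=1/v(\eta)-1$. For small $(\varepsilon,\lambda)$, the function $\ell-\lambda\zeta$ is a small $C^2$ perturbation of the function just studied. It has a unique minimizer $\eta(\varepsilon,\lambda)$, which is smooth in $(\varepsilon,\lambda)$, and it exceeds its minimum by at least $c|\eta-\eta(\varepsilon,\lambda)|^2$. Evenness forces $b=0$ there, and so $m=0$.

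At $\varepsilon=0$ and $\eta^*$ we have $\partial_av=2\gamma\ne0$. Hence $\partial_\lambda\zeta\{\eta(\varepsilon,\lambda)\}=\nabla\zeta^\top(\nabla^2\ell)^{-1}\nabla\zeta>0$ at the origin. There is thus $\zeta_0\in(0,e^{-3}]$ such that, for all small $\varepsilon$, each value $\zeta\in[-\zeta_0,\zeta_0]$ is attained at exactly one point $\eta[\zeta]$ of this curve. Write $\Lambda(\zeta)=\ell(\eta[\zeta])$. Summing the quadratic growth bound gives
$$\sum_j\ell(\eta_j)\ge d\Lambda(\zeta)+c\sum_j|\eta_j-\eta[\zeta]|^2\quad\text{if }\ \zeta=\frac1d\sum_j\zeta(\eta_j)\in[-\zeta_0,\zeta_0].\tag{8}$$
Taking $\lambda=0$ gives $\eta_\varepsilon$. With $\zeta_\varepsilon=\zeta(\eta_\varepsilon)=\rho_\varepsilon/(1-\rho_\varepsilon)$, it also gives
$$\Lambda(\zeta)\ge-g+c(\zeta-\zeta_\varepsilon)^2.\tag{9}$$

**Step 2: expansions.** Write $\eta_\varepsilon=(1+h,0)$, where $h=O(\varepsilon)$. At $w=z$, Lemma 1 gives $J=\partial_wJ=0$ and $\partial_w^2J=2\gamma(1-\gamma)(1+z^2)$. Taylor expansion of the smooth function $v=1+\gamma(a^2-1)-\mathbb EJ$ yields
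$$\rho_\varepsilon=-2\gamma h+\gamma(1-\gamma)Q\varepsilon^2+O(\varepsilon|h|+\varepsilon^3).$$
The stationarity equation $2(a-1/a)=(1-1/v)\partial_av$ gives $h=-\frac12\gamma\rho_\varepsilon\{1+O(\varepsilon)\}$. Substitution gives the formula for $\rho_\varepsilon$. Then
$$g=f(1/v)-k=\tfrac12(1-\gamma^2)\rho_\varepsilon^2\{1+O(\varepsilon)\},$$
which is the formula for $g$. In particular $g\asymp\zeta_\varepsilon^2$.

**Step 3: the form of the minimizers.** Now $\Sigma=V$ and $R=I$. If $L\le1$, then (4) gives $\sum_j\ell(\eta_j)\le1$, so the average of $k(\eta_j)$ is $O(\varepsilon+1/d)$. For small $\varepsilon_0$ and large $d_0$, the average $\zeta$ in (8) therefore lies in $[-\zeta_0,\zeta_0]$.

The unit diagonal of $\Omega$ gives $\sum_rx_r=d(1+\zeta)$. Let $\Psi(\zeta)$ be the minimum of $\sum_rf(x_r)$ over positive numbers with this sum. At that minimum, all values $f'(x_r)=x_r^{-1}-x_r^{-2}$ agree. So either the $x_r$ are equal, or they take two values $1+\omega$ and $1+1/\omega$ with $\omega>1$. The larger occurs only once, because $f$ is strictly concave on $(2,\infty)$.

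In both cases these are the eigenvalues of $(1+\zeta)\{(1-\rho)I+\rho\mathbf 1\mathbf 1^\top\}$ for some $\rho\in[0,1)$. Thus $\Psi(\zeta)+d\Lambda(\zeta)$ is a value of $L$, attained with every $\eta_j=\eta[\zeta]$. From (4) and (8), whenever $L\le1$,
$$L-L_{\min}\ge\Big\{\sum_rf(x_r)-\Psi(\zeta)\Big\}+c\sum_j|\eta_j-\eta[\zeta]|^2.\tag{10}$$

At a minimizer both terms vanish. So $m=0$, $V$ is a multiple of $I$, and $\Omega$ is a multiple of $I$ plus a positive semidefinite matrix of rank at most one. The unit diagonal forces $\Omega=(1-\rho)I+\rho\sigma\sigma^\top$, and all $\sigma$ give the same loss. If $\rho=0$, then $L=\sum_jk(\eta_j)$, and every $\eta_j=\eta^*$.

**Step 4: the threshold.** Suppose a minimizer has $\rho>0$. Put $u=1/\omega$. The trace constraint reads $(d-1)u+\omega=d\zeta$. So $s:=\zeta-u=(\omega-u)/d$ is positive, and $\omega>1/\zeta_0\ge e^3$. Use $k\ge0$, the bound $f'(1+x)\le x$ for $x\ge0$, and $dus=1-u^2$ to obtain
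$$
\begin{aligned}
0\ge L_{\min}&\ge f(1+\omega)-f(1+u)-d\{f(1+\zeta)-f(1+u)\}\\
&\ge f(1+\omega)-\frac{u^2}2-dus-\frac{ds^2}2\ \ge\ \log\omega-2-\frac{\omega^2}{2d}.
\end{aligned}
$$
Hence $\omega\ge\sqrt d$. By (4) and (9),
$$L_{\min}\ge\tfrac12\log d-1-dg+cd(\zeta-\zeta_\varepsilon)^2.\tag{11}$$
Under the condition of part 1 this is positive, which is impossible. Part 1 follows.

For part 2, put $G=dg$. Take every $\eta_j=\eta_\varepsilon$ and $\rho=\rho_\varepsilon$. The eigenvalues $x_r$ are then $1+d\zeta_\varepsilon,1,\dots,1$. For $G\ge1$ this gives
$$L_{\min}\le-G+\log(1+d\zeta_\varepsilon)\le-G+\tfrac12\log(dG)+C.\tag{12}$$
If $G\ge\frac12\log d+\log\log d$ and $d$ is large, the right side is negative. Every minimizer then has $\rho>0$.

Combining (11) and (12) gives $d(\zeta-\zeta_\varepsilon)^2\le C(1+\log G)$, while $d\zeta_\varepsilon^2\asymp G\to\infty$. So $\zeta/\zeta_\varepsilon\to1$, and $u\le d^{-1/2}=o(\zeta_\varepsilon)$. Since $\rho=(\zeta-u)/(1+\zeta)$, we obtain $\rho/\rho_\varepsilon\to1$. ∎

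### B.3 Proof of Theorem 3

Constants may now depend on $\varepsilon$. Let $\kappa_j=\mathbb E(Z_jX_j)$, which is Lipschitz in $\eta_j$, even in $b_j$ and bounded away from zero. Expansion in Hermite polynomials gives $\Sigma_{jl}=tA_{jl}\kappa_j\kappa_l+O(t^2)$ for $j\ne l$. Wherever $\operatorname{tr}\Omega^{-1}\le Cd$, it follows that
$$L-L^\circ=t\sum_{j\ne l}A_{jl}\kappa_j\kappa_l(\Omega^{-1})_{jl}+O(t^2d^2),\qquad|L-L^\circ|\le Ctd^2.\tag{13}$$

Consider a point with $L\le L_{\min}+\tau$, where $\tau=c_3t/d$ and $c_3\le1$ is chosen below. By (6), (13) applies at this point and at the minimizers of $L^\circ$. So
$$L^\circ\le\min L^\circ+\delta^2,\qquad\delta=Cd\sqrt t\le Cd^{-7/2}.$$

**Step 1: the point is close to a one-factor matrix.** Apply Section B.2 to $L^\circ$, with $x_r$ now the eigenvalues of $V^{-1/2}\Omega V^{-1/2}$. By (10), $|\eta_j-\eta[\zeta]|\le C\delta$ and $\sum_rf(x_r)\le\Psi(\zeta)+\delta^2$. By (8), (9) and (12),
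$$\sum_rf(x_r)+cd(\zeta-\zeta_\varepsilon)^2\le C\log d.$$
Thus $\zeta\to\zeta_\varepsilon>0$ as $d\to\infty$, and Lemma 3 gives $x_1\ge cd$.

If $x_2>3/2$, replacing $(x_1,x_2)$ by $(x_1+x_2-1,1)$ would lower $\sum_rf(x_r)$ by at least $f(x_2)-\log(1+x_2/x_1)$. This is at least $f(10)-\log2>0$ when $x_2\ge10$, and at least $f(3/2)-o(1)$ otherwise. Either bound exceeds $\delta^2$, so $x_2\le3/2$.

Let $\bar x$ be the mean of $x_2,\dots,x_d$. Since $f''\ge4/27$ on $(0,3/2]$, comparison with $(x_1,\bar x,\dots,\bar x)$ gives $|x_r-\bar x|\le C\delta$ for $r\ge2$. Also $(d-1)f(\bar x)\le C\log d$, so $\bar x\to1$. With $e$ the leading unit eigenvector, in operator norm,
$$V^{-1/2}\Omega V^{-1/2}=\bar xI+d(1+\zeta-\bar x)ee^\top+O(\delta),$$
$$V^{1/2}\Omega^{-1}V^{1/2}=\bar x^{-1}I-(\bar x^{-1}-x_1^{-1})ee^\top+O(\delta).$$
The first matrix has diagonal $1/v_j=1+\zeta+O(\delta)$, so $de_j^2=1+O(\delta)$. Let $\sigma$ be the signs of $e$, with $\sigma_1=1$. For $j\ne l$,
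$$\Omega_{jl}=\rho_\varepsilon\sigma_j\sigma_l+o(1),\qquad\kappa_j\kappa_l(\Omega^{-1})_{jl}=-\frac\beta d\sigma_j\sigma_l+O(\delta),$$
where $\beta=\kappa(\eta[\zeta])^2(1+\zeta)(\bar x^{-1}-x_1^{-1})\ge c$. In particular $\Omega\in\mathcal S_\sigma$ for large $d$.

**Step 2: its signs are optimal.** For a diagonal sign matrix $S$, replace $\Omega$ by $S\Omega S$ and $b_j$ by $S_{jj}b_j$. The new marginal parameters remain near $\eta_\varepsilon$, and so lie in $\mathcal E$. The value of $L^\circ$ and the $\kappa_j$ are unchanged. By (13), the new value of $L$ is
$$L^\circ(\Omega,\eta)-\frac td\Big\{\beta\,(S\sigma)^\top A(S\sigma)+O(d^{-1/2})\Big\},$$
because $d^3\delta=O(d^{-1/2})$. No $S$ can improve on $S=I$ by more than $\tau$. For small $c_3$ and large $d$, the integer $\sigma^\top A\sigma$ is therefore within less than one of its maximum, and so equals it. Lemma 2 with this $\tau$ gives the result. ∎

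### B.4 Proof of Corollary 1

For part 1, take $A=\sigma\sigma^\top-I$, whose only maximizing sign vectors are $\pm\sigma$. Let $t=h/\sqrt n$, with $h$ a sufficiently large multiple of $d^4$. By Theorem 3, the event $\{\Pi_\gamma(\mathcal S_\sigma\mid\mathcal D)\ge0.99\}$ has probability at least $1/2$ under $\Omega^*=I+tA$ for large $n$. These are $n^{-1/2}$ alternatives in a regular Gaussian model for $Z$, so they are contiguous to $\Omega^*=I$. The probability under independence therefore cannot tend to zero along any subsequence.

For part 2, take a graph on $d$ vertices, adding isolated vertices if needed to make $d$ large. Let $-A$ be its adjacency matrix. The maximizers of $\sigma^\top A\sigma$ are its maximum cuts, which are NP-hard to find (Garey et al., 1976). Choose $q$ proportional to $\sin z-e^{-1/2}z$, a small rational $\varepsilon$, $t=d^{-9}$ and $n=d^{28}$.

The data can be simulated to accuracy $n^{-4}$ in polynomial time, with failure probability $o(1)$. The marginal densities are bounded, so with probability $1-o(1)$ rounding changes no rank. Rounding then moves each score by $O(n^{-4})$, which is absorbed in the proof of Lemma 2. By Theorem 3, with probability $1-o(1)$ the SMP gives mass $1-o(1)$ to matrices whose first-row signs form a maximum cut. The supposed sampler would find one with probability at least $3/4-o(1)$. ∎

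### B.5 Proof of Theorem 4

Put $m(T)=\mathbb EH\{T(Z_1),Z_1\}$. If $m(T)\ne0$ for some $T\in\mathcal T$, the derivative of $L_H$ with respect to $\Omega_{12}$ at $\Omega=I$, $\eta_j=\eta^*$ is $-2m(T)^2\neq0$. Case 3 then holds. Suppose from now on that $m(T)=0$ throughout $\mathcal T$.

**Step 1.** Fix $T\in\mathcal T$. The constraints on its mean and second moment have gradients $1$ and $2T$, which are linearly independent on every interval. By the implicit function theorem, any compactly supported perturbation that is small in $C^1$ can be corrected by two bump functions, supported in $[2,3]$, so that it stays in $\mathcal T$. Differentiating $m=0$ along these curves gives constants $\beta_T,\beta_T'$ with
$$\partial_wH\{T(z),z\}=\beta_T+\beta_T'T(z)\qquad\text{for all }z.$$
Two members of $\mathcal T$ that agree on an interval have the same constants.

**Step 2.** For $s\in[0,1]$, let $T_s\in\mathcal T$ be $(1-s)z+sT(z)$ rescaled to unit variance. Take a smooth cutoff $\chi$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. For $s'$ near $s$, correct $T_s+\chi(T_{s'}-T_s)$ as in Step 1. The result agrees with $T_{s'}$ on $[-1,1]$ and with $T_s$ on $[3,\infty)$. The two constants are thus locally constant along the path, and so equal those of the identity map.

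**Step 3.** Since $H(w,z)$ lies between $w$ and $z$, we have $0\le\partial_wH(z,z)\le1$ for all $z$. The common constants therefore satisfy $\beta'=0$ and $\beta\in[0,1]$. Integrating along $T_s$ gives
$$H\{T(z),z\}=\beta T(z)+(1-\beta)z\qquad\text{for all }T\in\mathcal T.$$
The values $\beta=0$ and $\beta=1$ are cases 1 and 2. Otherwise, any $T$ other than the identity gives, at $\eta^*$,
$$\mathbb EX_j^2=1-\beta(1-\beta)\,\mathbb E\{T(Z_1)-Z_1\}^2<1.$$
The calculation leading to (5) applies, and case 3 holds. ∎
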